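\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\price}{\operatorname{price}}
\newcommand{\score}{\operatorname{score}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{The Worst-Case Cost of Uncertainty in Curing Epidemics:\\ A Square-Root Law in the Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An SI epidemic spreads on a known graph with $N$ nodes, maximum degree $\Delta$ and {\sc CutWidth} $W$. A controller distributes a limited curing budget, and sees each node only through a noisy signal that carries information at a constant rate. We work in the continuous-time (Gaussian) limit of the model of Hoffmann and Caramanis, and determine the worst-case cost of this noise up to logarithmic factors in the exponent. On every graph, budget $\exp(\Delta^{1/2+o(1)})\,(W+\log N)$ suffices to cure the epidemic in expected time ${\rm poly}(\Delta)\cdot N$, by a strategy that need not be computationally efficient. For bounded degree, the budget $O(W+\log N)$ known for perfect information therefore survives every constant level of noise. This contradicts the main impossibility theorem previously stated for the model. Conversely, on large complete trees of large degree, every strategy with budget $\exp(c\sqrt\Delta)\log N$ needs expected time at least $e^{\sqrt N}$. In particular, some trees can be cured quickly with budget $O(\log^2N)$ under perfect information, but need budget $\exp(\Omega(\sqrt{\log N}))$ at any constant information rate.
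\end{abstract}

\section{Introduction}

Consider an infection that spreads along the edges of a network, and a controller who can cure nodes at a limited total rate, called the budget. Cured nodes can be infected again. If the controller always knows which nodes are infected, then on graphs of bounded degree a budget of order $W+\log N$ removes the infection quickly, where $W$ is the {\sc CutWidth} \cite{DOT14}. The strategy sweeps through the graph and repairs each new infection as soon as it appears.

Real diagnostics are neither exact nor immediate. Hoffmann and Caramanis \cite{HC18} introduced a model in which each node emits a noisy signal, so that certainty takes time and the infection spreads in the meantime. They studied the complete binary tree and concluded that, under constant noise, no multiple of the {\sc CutWidth} is enough. They left open how the required budget depends on the topology of a general graph. In particular, no budget close to $W$ was known to suffice on general graphs, at any level of noise.

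We answer the worst-case form of this question. At a fixed information rate, the factor by which $W+\log N$ must be multiplied does not depend on $N$ at all. It depends on the maximum degree, and equals
\[
\exp\big(\Delta^{1/2+o(1)}\big).
\]
So the {\sc CutWidth} guarantee is robust to noise on every graph of bounded degree, including the binary tree. On the other hand, a logarithmic degree is enough to make noise more expensive than any polynomial in the {\sc CutWidth}.

The square root has a simple source. One node cannot be diagnosed in less than constant time, and in that time an outbreak can grow by a factor $e^{\Theta(\Delta)}$. But an outbreak can be detected before any of its members can. What matters for detection is the overlap between two independent copies of it. In time $t$ an edge transmits in both copies with probability about $t^2$, so on a tree the overlap becomes supercritical at $t\approx\Delta^{-1/2}$. By then the outbreak has size $e^{\Theta(\sqrt\Delta)}$. We show that no strategy can react sooner on trees, and that no graph is substantially worse.

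\subsection{Related Work and Background}

Borgs et al.\ \cite{BCGS10} studied how to distribute curing rates over a network. Drakopoulos, Ozdaglar and Tsitsiklis \cite{DOT14} related dynamic curing to the following parameter.

\begin{definition}
The cut of a set of nodes is the number of edges with exactly one endpoint in it. The {\sc CutWidth} $W$ of a graph is the least $w$ for which the nodes can be ordered so that every initial segment has cut at most $w$.
\end{definition}

With perfect information and $N$ large, they prove that budget $r\ge\max\{4W,16\Delta\log_2N\}$ gives expected curing time at most $26N/r$. They prove a converse for bounded-degree graphs whose {\sc CutWidth} is linear in $N$ \cite{DOT17}. Yi et al.\ \cite{YSWPJ22} make the strategy efficient at the price of logarithmic factors. Our strategy takes from \cite{DOT14} the sweep along an optimal ordering.

The closest work is \cite{HC18}, whose model we use. Besides the statement on noisy curing, which we discuss in Section~\ref{sec:main}, it bounds the budget for curing the binary tree with no observations at all. Our lower bound follows its outline: the infection passes through the root, reaches poorly protected subtrees, and reinfects the graph. The estimate that keeps the outbreak hidden is different.

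On the estimation side, Arias-Castro et al.\ \cite{ACHZ08,ACD11} detect paths and clusters in noise by scan statistics. Our lower bound adapts the second-moment method of \cite{ACHZ08} to observations that depend on the controller's actions. Sridhar and Poor \cite{SP21} and Sridhar, Routtenberg and Poor \cite{SRP23} locate a cascade from noisy signals. The latter enclose it in a ball of polylogarithmic size, under a condition on the growth of neighborhoods. In those works nothing is cured, whereas here curing erases the evidence. We also use two classical ideas: estimation with a description-length penalty \cite{BC91}, and the correction of errors at many scales, analyzed by counting trees of errors \cite{Toom80,Gacs86}.

\section{Model and main contributions}

\subsection{The SI + curing model}

Let $G=(V,E)$ have $N\ge2$ nodes and degrees at most $\Delta$, where $\Delta\ge2$. Let $I_t$ be the infected set at time $t$. Each directed edge carries an independent Poisson process of \textbf{arrows} of rate $1$. An arrow from an infected node infects its endpoint.

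The controller chooses rates $r_v(t)\ge0$ with $\sum_vr_v(t)\le r$, and an infected node $v$ is cured at rate $r_v(t)$. We realize this with a Poisson \textbf{clock} of rate $r$. Each tick carries an independent uniform label, which gives it to node $v$ with probability $r_v(t)/r$. A node that receives a tick becomes susceptible. We say that $v$ is \textbf{treated} at time $t$ if $r_v(t)>0$. The \textbf{curing time} is the first $t$ with $I_t=\emptyset$.

\subsection{Partial Information}

In \cite{HC18}, time advances in steps of length $\eta$. In each step a node raises a flag with probability $p$ if it is infected and $q$ if it is not. The limit $\eta\to0$ is taken with the \textbf{information rate} $\kappa=\mathcal D(p\|q)/\eta$ held constant. For fixed $q\in(0,1)$, the centered and rescaled flag counts converge to
\begin{equation}\label{eq:obs}
dY_v(t)=\mathbf 1\{v\in I_t\}\,dt+(2\kappa)^{-1/2}\,dB_v(t),
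\end{equation}
where the $B_v$ are independent Brownian motions. \emph{All our results are about the model \eqref{eq:obs}.} A \textbf{strategy} chooses the rates as predictable functions of $Y$ and of private randomness. By the \textbf{history} we mean all the randomness up to a given time, observed or not.

If we sum the increments of $Y$ over $n$ nodes and an interval of length $u$, the noise $\xi$ in the sum satisfies
\begin{equation}\label{eq:gauss}
\p(|\xi|\ge y)\le2\exp\big(-\kappa y^2/(nu)\big).
\end{equation}

\subsection{Main contributions}\label{sec:main}

Put
\[
\Gamma=1+\min\Big\{\sqrt\Delta\,(1+1/\kappa),\ \Delta/\kappa\Big\},\qquad \Delta_\kappa=2\Delta(1+1/\kappa).
\]

\begin{theorem}[Curing any graph]\label{th:upper}
There is an absolute constant $C$ such that the following holds for every graph and every $\kappa>0$. If
\[
r\ge\exp\big(\Gamma\log^C\Delta_\kappa\big)\,(W+\log N),
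\]
then there is a strategy whose expected curing time, from every initial state, is at most
\[
\Delta_\kappa^C\Big(\frac{N}{W+\log N}+\log N\Big).
\]
\end{theorem}

\begin{theorem}[An impossibility result]\label{th:lower}
There are absolute constants $c,d_0>0$ such that the following holds. Let $d\ge d_0$ and $\kappa>0$, and suppose that $\Lambda=\min\{\sqrt d,\,d/\kappa\}$ is at least $\log^2d$. Consider a fully infected complete $d$-ary tree with $N\ge e^d$ nodes. If $r\le e^{c\Lambda}\log N$, then every strategy has expected curing time at least $e^{\sqrt N}$.
\end{theorem}

Define the \textbf{cost of uncertainty} $\mathsf C(\Delta,\kappa)$ as the infimum of the numbers $b$ such that budget $b(W+\log N)$ cures all graphs of maximum degree at most $\Delta$ in expected time polynomial in $N$.

\begin{corollary}\label{cor:law}
$\mathsf C(\Delta,\kappa)$ is finite for all $\Delta$ and all $\kappa>0$. As $\Delta\to\infty$,
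\[
\log\mathsf C(\Delta,\kappa)=
\begin{cases}
\Delta^{1/2+o(1)}&\text{for fixed }\kappa>0,\\
\Delta^{\min\{1/2,\,1-\beta\}+o(1)}&\text{for }\kappa=\Delta^\beta,\text{ with }\beta\in[0,1)\text{ fixed}.
\end{cases}
\]
\end{corollary}

\begin{corollary}\label{cor:gap}
Fix $\kappa>0$. There is an infinite family of trees that can be cured in expected time $O(N)$ with budget $O(\log^2N)$ under perfect information, but for which polynomial expected time at information rate $\kappa$ requires budget $\exp(\Omega(\sqrt{\log N}))$.
\end{corollary}

\begin{proof}[Proof of the corollaries]
Depth-first order shows that the {\sc CutWidth} of a complete $d$-ary tree is at most $d$ times its height, hence at most $d\log N$. Corollary~\ref{cor:law} now follows from the two theorems with $d=\Delta-1$. For Corollary~\ref{cor:gap}, take height $\lceil d/\log d\rceil$. Then $d\le\log N\le2d$ and $W\le d^2$, and we apply \cite{DOT14} and Theorem~\ref{th:lower}.
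\end{proof}

{\bf Interpreting the result}. Better diagnostics help little at first. Raising $\kappa$ from a constant to $\sqrt\Delta$ leaves the exponent $1/2$ in Corollary~\ref{cor:law} unchanged. The exponent approaches zero only as $\kappa$ approaches $\Delta$, that is, as a node can be diagnosed in about the time it needs to infect a neighbor.

Theorem~1 of \cite{HC18} asserts that, for constant $\kappa$, no budget $O(\log N)$ cures the complete binary tree in polynomial time. That tree has $W=O(\log N)$, so our Theorem~\ref{th:upper} shows that the assertion fails in the model \eqref{eq:obs}. The factor $\sqrt{\log r}$ by which their bound exceeds $\log N$ comes from their Lemma~9(2). It states that testing $r$ candidates with error $\epsilon$ requires $\Omega(\log(1/\epsilon)\sqrt{\log r}/\mathcal D)$ samples. By a union bound, $O((\log(1/\epsilon)+\log r)/\mathcal D)$ samples suffice, and this is smaller for the polynomially small $\epsilon$ used there. Their qualitative message, that noise can be very expensive, holds in the stronger form of Corollary~\ref{cor:gap} once the degree is allowed to grow.

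\section{Proof sketch}

\subsection{Curing any graph}

\begin{description}
\item[Step 1 (Section~\ref{sec:tests}):] We give each node a \emph{delay}. If the node is infected, a test on its surroundings reveals this once the delay has passed. Nodes from which the infection grows fast get short delays. As a result, an infection path that stays ahead of all the delays is unlikely to make many more than $\Gamma$ steps, up to logarithmic factors.

\item[Step 2 (Section~\ref{sec:estimate}):] Tests fail with a probability that does not depend on $N$, so the controller cannot act on every positive test. It picks the set that best balances positive tests against description length. If many infected nodes were far from this set, their infection paths would contain too many failed tests or too many fast steps.

\item[Step 3 (Section~\ref{sec:strategy}):] The controller cures a neighborhood of its estimate in short bursts, on a dyadic schedule. A burst destroys evidence, so its surroundings are presumed infected at the next scale. The budget grows by a factor at each scale, but there are only $O(\log\Delta_\kappa)$ scales. At the largest scale all the initial infections, up to a few errors, are identified. This closes the induction.
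\end{description}

\subsection{The impossibility result}

With probability $N^{-1/10}$, the infection rushes through the root and sends many short paths in random directions. For time about $\Lambda/d$, the observations say little about where these paths went, and each outbreak grows by a factor $e^{\Omega(\Lambda)}$. The infection then outnumbers the budget and takes back many leaves. Curing those leaves takes so long that the same thing happens again.

\section{Proof of the upper bound}

Let $L$ be the least integer $L\ge L_0$ with $\Delta(1+1/\kappa)\le2^{L/100}$, where $L_0$ is a large absolute constant. Table~\ref{tab} lists the other parameters. Note that $\Delta,1/\kappa,\Gamma\le2^{L/100}$ and $\log M\le2^{L/50}$. All numerical inequalities below hold once $L_0$ is large enough.

\begin{table}[h]
\centering
\caption{Notations}\label{tab}
\begin{tabular}{ll}
\toprule
$h=1/(20\Delta)$,\quad $T=2^Lh$ & Lengths of a slot and of an epoch\\
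$P=L^5$,\quad $H=2^{L/2}$ & Error exponents of local tests and of long tests\\
$R=\lceil L^{16}\Gamma\rceil$ & Growth allowed during one delay\\
$m=RL^2$,\quad $\rho=3mL^5$ & Length of a segment, and radius of a burst\\
$K=e^{mL^2}$,\quad $M_1=K^{2L}$ & Factors bounding the number of infected nodes\\
$M=e^{2mL^7}$,\quad $\delta=1/M$ & Factor bounding the size of a burst, and its duration\\
$c_0=2^{L/4}$ & Base price of a node\\
\bottomrule
\end{tabular}
\end{table}

At any time the strategy works on a subset $V'\subseteq V$. Neighbors, distances and components refer to the graph induced on $V'$. The \textbf{sources} are the nodes of $V'$ that are adjacent in $G$ to a node outside $V'$. We count them as infected, and write
\[
S_t=(I_t\cap V')\cup\{\text{sources}\}.
\]
Let $\Nb_n(S)$ be the set of nodes within distance $n$ of $S$, so that $|\Nb_n(S)|\le\Delta^{n+1}|S|$. A \textbf{box} is a set of nodes times an interval of time. Its randomness consists of the arrows between those nodes and their Brownian increments during the interval.

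\subsection{Fast growth can be detected quickly}\label{sec:tests}

Write $Ag(v)=\sum_{w\sim v}g(w)$. For each $\tau\in\{h,2h,4h,\dots,T\}$, fix a solution $g_\tau:V'\to[1,2^L]$ of
\[
g_\tau=\max\Big\{1,\ \min\Big\{2^L,\ \frac\tau R\,Ag_\tau\Big\}\Big\}.
\]
One exists because the right side is monotone and continuous, so we can iterate from the constant function $1$.

\begin{definition}
The \textbf{delay} $\tau(v)$ of a node is the least such $\tau$ for which $g_\tau(v)=2^L$ or $\kappa\tau\ge16P$.
\end{definition}

The delay is well defined, since $\kappa T\ge16P$. By construction,
\begin{equation}\label{eq:slow}
Ag_\tau(v)\le(R/\tau)\,g_\tau(v)\qquad\text{whenever }\tau<\tau(v).
\end{equation}
The next lemma is where $\sqrt\Delta$ enters.

\begin{lemma}\label{lem:test}
For every node $v$ and time $t$ there is a test that uses only the increments of $Y$ in the box $\Nb_L(v)\times[t-\tau(v),t]$. It has a failure event, of probability at most $e^{-P}$ and determined by the randomness in the box, outside of which:
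\begin{enumerate}
\item if no node is infected in the box, the test is negative;
\item if $v$ is infected at time $t-\tau(v)$ and no node is treated in the box, the test is positive.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\tau=\tau(v)$. We construct below a family $\mathcal U$ of at most $e^{L^2}$ nonempty subsets of $\Nb_L(v)$. The test is positive if some $U\in\mathcal U$ satisfies
\[
\sum_{u\in U}\big(Y_u(t)-Y_u(t-\tau/2)\big)\ge\sqrt{P|U|\tau/\kappa}.
\]
By \eqref{eq:gauss}, except with probability $2e^{L^2-2P}$, the noise in each sum is smaller in absolute value than its threshold. This gives the first claim.

For $X\subseteq U$, call $|X|^2/|U|$ the \emph{brightness} of the pair $(U,X)$. The test is positive if $U\in\mathcal U$, the set $X$ is infected throughout $[t-\tau/2,t]$, and the brightness is at least $b^*=16P/(\kappa\tau)$. Note that $b^*\le2^L$. It remains to find such a pair from the arrows in $[t-\tau,t-\tau/2]$.

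If $\kappa\tau\ge16P$, take $U=X=\{v\}$. Otherwise put $g=g_\tau$, $d=R/\tau$ and $f=Ag/d$. Since $g(v)=2^L$, we have $d\le\Delta$. Thus $R=d\tau<16P\Delta/\kappa$, which forces $\Gamma\ge\sqrt\Delta(1+1/\kappa)$. Therefore
\begin{equation}\label{eq:Rd}
R\ge L^{16}\sqrt\Delta,\qquad \kappa R\ge L^{16}\sqrt\Delta,\qquad d>\frac{\kappa R}{16P}\ge1.
\end{equation}
Split the nodes into classes. The class $\{f<1\}$ has weight $\gamma=1$. For $\phi=1,2,4,\dots$, the class $\{\phi\le f<2\phi\}$ has weight $\gamma=\min\{\phi,2^L\}$. On each class $\gamma\le g<2\gamma$. There are at most $2L+1$ classes, because $f<4^L$.

We start from $U=X=\{v\}$ and proceed in rounds of duration $u=(L^{10}/d)^{1/2}$. After $i$ rounds, $U$ will lie in one class, of weight $\gamma$, and the brightness $b$ will satisfy
\begin{equation}\label{eq:inv}
b\gamma\ge(8P)^i\,2^L.
\end{equation}
We stop as soon as $b\ge2^L$. By \eqref{eq:inv}, this happens within $\lceil L/4\rceil$ rounds, which take time at most $\tau/2$ by \eqref{eq:Rd}. It also happens whenever $\gamma=1$. So at the start of a round, $U\subseteq\{\phi\le f<2\phi\}$ for some $\phi\ge\gamma$.

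Let $\deg_X(w)$ be the number of neighbors of $w$ in $X$. Then $\sum_wg(w)\deg_X(w)\ge d\phi|X|$. Group the nodes $w$ by their class and by the power of two $\mu$ with $\mu\le\deg_X(w)<2\mu$. There are at most $L^2$ groups, so some group $Z$, with class weight $\gamma'$, satisfies
\[
4\gamma'\mu|Z|\ge d\phi|X|/L^2.
\]

Suppose that $\mu>u^{-2}$. Take $w\in Z$, and let $U'$ be its set of neighbors. The pair $(U',X\cap U')$ has brightness at least
\[
\frac{u^{-4}}\Delta=\frac{d^2}{L^{20}\Delta}\ge\frac{16Pd}{\kappa R}=b^*,
\]
because $d\kappa R\ge L^{27}\Delta/16$ by \eqref{eq:Rd}. We stop with this pair.

Suppose now that $\mu\le u^{-2}$. Let $U'\supseteq Z$ be the set of nodes in the class of $Z$ with at least $\mu$ neighbors in $U$. Then
\[
\gamma'\mu|U'|\le\sum_{y\in U}Ag(y)\le2d\phi|U|.
\]
Let $X'$ be the set of nodes of $Z$ that receive an arrow from $X$ during the round. Each does so independently, with probability at least $\min\{1,\mu u\}/2$. Put $x=|Z|\min\{1,\mu u\}/4$. The last two bounds on $|Z|$ and $|U'|$ give
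\[
\frac{x^2}{|U'|}\ge\frac{d\phi\,b}{512L^4\gamma'}\cdot\frac{\min\{1,\mu u\}^2}{\mu}\ge\frac{du^2}{512L^4}\cdot\frac{b\gamma}{\gamma'}\ge8P\,\frac{b\gamma}{\gamma'}.
\]
Since $x\le|U'|$ and $b\gamma\ge2^L\ge\gamma'$, it follows that $x\ge8P$. By Chernoff's bound, $|X'|\ge x$ except with probability $e^{-2P}$. Then $(U',X')$ satisfies \eqref{eq:inv} with $i+1$ in place of $i$.

In the second case $U'$ is determined by $U$, a class and $\mu$. In the first it is the neighborhood of a node. So the sets that can arise form a family $\mathcal U$ of size at most $L^{2L}+\Delta^L\le e^{L^2}$. The total failure probability is at most $Le^{-2P}+2e^{L^2-2P}\le e^{-P}$.
\end{proof}

We next show that the infection does not get far ahead of the delays. Fix a time $t$. An arrow that leaves $v$ during $(t-\tau(v),t]$ is called \textbf{late}. A \textbf{route} is a finite sequence of steps. Each step either follows a late arrow, or is a \textbf{jump} to any node within distance $2L+1$. The arrows of a route must be in increasing order of time. A route with $n$ arrows and $q$ jumps has \textbf{weight} $e^{n-L^2q}$.

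\begin{lemma}\label{lem:routes}
The expected total weight of the routes that start at a given node is at most $e^{7RL}$.
\end{lemma}

\begin{proof}
Split $(t-T,t]$ into $L+1$ pieces: $(t-2\tau,t-\tau]$ for $\tau=h,2h,\dots,T/2$, and $(t-h,t]$. A late arrow in the piece $(t-2\tau,t-\tau]$ leaves a node at which \eqref{eq:slow} holds. On the last piece the same inequality holds at every node, with $\tau=h$ and the constant function $1$.

Consider routes whose arrows lie in one piece, with $n$ arrows and $q$ jumps in a given order. By \eqref{eq:slow} and $1\le g_\tau\le2^L$, there are at most $2^L(R/\tau)^n(2^L\Delta^{2L+2})^q$ possible sequences of nodes. The ordered arrow times have volume at most $\tau^n/n!$, and there are at most $2^{n+q}$ orders. So the expected weight for one piece is at most
\[
2^L\sum_{n\ge0}\frac{(2eR)^n}{n!}\sum_{q\ge0}\big(2^{L+1}\Delta^{2L+2}e^{-L^2}\big)^q\le e^{6R}.
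\]
A route is a concatenation of one such route for each piece, and $e^{6R(L+1)}\le e^{7RL}$.
\end{proof}

\subsection{Most of the infection is close to an estimate}\label{sec:estimate}

Fix an integer $k\ge1$ and an interval $J=[t_0,t]$ of length $|J|\le T$, during which $V'$ does not change. Any strategy may be in use during $J$. We condition on the history up to $t_0$. The nodes of $S_{t_0}$ are called \textbf{seeds}. Put $\bar S=\bigcup_{u\in J}S_u$, and let $D$ consist of the sources and the nodes treated during $J$.

At time $t_0$ the controller holds a function $\price:V'\to[c_0,\infty)$, which we construct in Section~\ref{sec:strategy}. We assume that
\begin{equation}\label{eq:prices}
\sum_ve^{-\price(v)}\le k,\qquad\sum_{C\text{ component of }S_{t_0}}\Big(\min_C\price-c_0\Big)\le2(k-1).
\end{equation}
Define the description length of a set by
\[
\cost(S)=L|S|+\sum_{C\text{ component of }S}\min_C\price.
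\]

At time $t$ the controller runs the test of Lemma~\ref{lem:test} at every node with $\tau(v)\le|J|$. Call a set \emph{separated} if its nodes are at pairwise distances greater than $2L$. Let $\sigma(S)$ be the largest size of a separated set of positive nodes in $S$.

If $|J|\ge T/2$, the controller also runs a \textbf{long test} at every node, and forms
\[
Q=\{v:\ Y_v(t)-Y_v(t_0)\ge|J|/2\}.
\]
A long test \emph{fails} if its noise is at least $|J|/2$ in absolute value. By \eqref{eq:gauss}, this has probability at most $e^{-H}$. If $|J|<T/2$, we set $Q=\emptyset$. The \textbf{estimate} $U$ is any subset of $V'$ that maximizes
\[
\score(S)=\frac P4\,\sigma(S)+\frac H4\,|S\cap Q|+M_1^2\,|S\cap\Nb_L(D)|-\cost(S).
\]

\begin{proposition}\label{prop:estimate}
Assume \eqref{eq:prices}, and let $Z=S_{t_0}\setminus U$. With probability at least $1-5e^{-2Lk}$, either $|\bar S|>M_1k$ or all of the following hold:
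\begin{enumerate}
\item[(a)] $|U|\le M_1^3(k+|D|)$;
\item[(b)] $|\bar S\setminus\Nb_\rho(U)|\le\sqrt K\,(|Z|+k-1)$;
\item[(c)] if $|J|\ge T/2$, then $|Z|\le5(k-1)$.
\end{enumerate}
\end{proposition}

The bound in (b) does not involve $|D|$. This is what will prevent errors from compounding across scales.

For the proof we arrange $\bar S$ in a forest. Let $\theta(x)$ be the first time in $J$ at which $x$ belongs to $S_u$. List the nodes in order of $\theta$, with the seeds first in a fixed order. A node $x$ is \textbf{ripe} if $\theta(x)\le t-\tau(x)$. Going through the list, we make a ripe node a \textbf{marker} if no earlier marker is within distance $2L$ of it. The markers form a separated set.

Each node $x$ that is not a seed was first infected by an arrow from an earlier node $y\in\bar S$. We define the parent of $x$ as follows.
\begin{itemize}
\item If $y$ is not ripe, the arrow is late, and the parent of $x$ is $y$.
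\item If $y$ is ripe, the parent of $x$ is the first marker within distance $2L$ of $y$. We count this step as a jump.
\end{itemize}
Parents precede their children in the list. Hence every downward path in the forest is a route, and every jump leaves from a marker.

A \textbf{segment} is a downward path of $m$ steps. A \textbf{skeleton} of size $s$ is a subforest built from $s$ edge-disjoint segments, each starting at a root of the subforest or at a node of an earlier segment. We require that it have at most $2s/L^4$ roots, all among the first $M_1k$ nodes of the list. These roots need not be seeds.

\begin{lemma}\label{lem:skeleton}
With probability at least $1-2e^{-2Lk}$, every skeleton of size $s\ge k$ has more than $sm/(10L^2)$ jumps, and fewer than $sm/L^3$ markers whose test fails.
\end{lemma}

\begin{proof}
Fix $s\ge k$. We specify the roots by their ranks in the list. The number of choices is at most $M_1^{2s/L^4}(1+1/M_1)^{M_1k}\le e^{sm/100}$. We specify the shape by visiting first the roots, then the nodes of each segment in the order of its creation, and recording how many segments start at each node. There are at most $\binom{sm+2s}{s}\le e^{sm/100}$ shapes.

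Fix the ranks and the shape. The node of a given rank is revealed at a stopping time, and all the arrows of its tree come after that time. No arrow is used twice. By Lemma~\ref{lem:routes} and Lemma~\ref{lem:adapted}(ii) in the appendix, the expected total weight of such skeletons is at most $e^{7RLs}\le e^{sm/100}$. A skeleton with at most $sm/(10L^2)$ jumps has weight at least $e^{0.8sm}$. By Markov's inequality and a union bound, one of size $s$ exists with probability at most $e^{-sm/2}$.

For the second claim we specify more. We give the position of each non-root node in a fixed enumeration of the ball of radius $2L+1$ around its parent, and we say which nodes are markers with a failed test. In all there are at most
\[
e^{sm/50}\,\Delta^{(2L+2)sm}\,2^{2sm}\le e^{L^2sm/2}
\]
specifications. Given one, the location of each node is known when its root is revealed. The boxes of the markers are disjoint. Since markers are ripe, each box starts no earlier than the time of its root. By Lemma~\ref{lem:adapted}(i), a specification with at least $sm/L^3$ failures occurs with probability at most $e^{-Psm/L^3}=e^{-L^2sm}$. Summing both bounds over $s\ge k$ proves the lemma.
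\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:estimate}]
We may assume that $|\bar S|\le M_1k$. The first three terms of the score are nondecreasing in $S$. Adding a set $F$ to a set $S$ raises the cost by at most $L|F\setminus S|$, plus the least price in each component of $F$ that is disjoint from $S$. By \eqref{eq:prices},
\begin{equation}\label{eq:addseeds}
\cost(U\cup S_{t_0})-\cost(U)\le(L+c_0)|Z|+2(k-1).
\end{equation}
Every component of $\bar S$ contains a component of $S_{t_0}$. So adding $\bar S$ to $U$ costs at most $(L+c_0)|\bar S|+2k<M_1^2k$. As $U$ is optimal,
\begin{equation}\label{eq:disturbed}
\big|(\bar S\cap\Nb_L(D))\setminus U\big|\le k-1.
\end{equation}

\emph{Part (a).} At most $(e\Delta)^n$ connected sets of size $n$ contain a given node. Assigning each component to its cheapest node, we get
\[
\sum_S2^{|S|}e^{-\cost(S)}\le\prod_v\Big(1+e^{-\price(v)}\sum_{n\ge1}(2e\Delta e^{-L})^n\Big)\le e^k.
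\]
Let $\sigma'(S)$ be the largest size of a separated subset of $S$ whose local tests all fail. Let $\sigma''(S)$ be the number of failed long tests in $S$. Failures in disjoint boxes are independent, so $\E e^{P\sigma'(S)}$ and $\E e^{H\sigma''(S)}$ are at most $2^{|S|}$. By Markov's inequality, except with probability $2e^{-2Lk}$,
\[
\max\{P\sigma'(S),H\sigma''(S)\}\le\cost(S)+3Lk\qquad\text{for all }S.
\]
A positive node whose test does not fail lies in $\Nb_L(\bar S)$. A node of $Q$ whose long test does not fail lies in $\bar S$. Hence
\[
0\le\score(U)\le\frac P4\Delta^{L+1}M_1k+\frac H4M_1k+M_1^2\Delta^{L+1}|D|+2Lk-\frac12\cost(U).
\]
Since $|U|\le\cost(U)$, this gives (a).

\emph{Part (c).} Except with probability $(eM_1e^{-H})^k\le e^{-2Lk}$, at most $k-1$ seeds have a failed long test. A seed outside $D$ is infected throughout $J$. With \eqref{eq:disturbed}, this gives $|Z\cap Q|\ge|Z|-2(k-1)$. Comparing $U$ with $U\cup S_{t_0}$ by \eqref{eq:addseeds},
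\[
\frac H4\big(|Z|-2(k-1)\big)\le(L+c_0)|Z|+2(k-1)\le\frac H8\big(|Z|+k-1\big).
\]
This is (c).

\emph{Part (b).} Assume the conclusion of Lemma~\ref{lem:skeleton}. Call the nodes of $\bar S\setminus\Nb_\rho(U)$ \emph{far}. From each far node, follow parents until we reach a seed or a node whose parent is in $\Nb_{2L}(U)$. We call this path the \emph{line} of the far node, and its last node its root. All lines avoid $\Nb_{2L}(U)$. A root is either in $Z$, or within distance $4L+1$ of $U$. In the second case the line has at least $(\rho-4L-1)/(2L+1)\ge mL^4$ steps.

Process the far nodes one at a time. For each, go up its line to the first node already in a segment, or to the root if there is none. From there, lay down as many consecutive segments along the line as will fit. Let $F$ be the resulting subforest, and $s$ its number of segments. Each root of $F$ outside $Z$ accounts for at least $L^4$ segments. Every far node is fewer than $m$ steps below a node of $F\cup Z$, so
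\begin{equation}\label{eq:far}
|\bar S\setminus\Nb_\rho(U)|\le\big(s(m+1)+|Z|\big)\,\Delta^{(2L+1)m+1}.
\end{equation}
Put $z=|Z|+k-1$. If $s\le2^Lz$, then \eqref{eq:far} is at most $\sqrt K\,z$, and we are done.

Suppose that $s>2^Lz$. Then $s\ge k$ and $F$ has at most $2s/L^4$ roots, so $F$ is a skeleton. Add to $U$ all the seeds, the nodes of $F$, a shortest path for each jump of $F$, and a shortest path to $U$ from each root of $F$ outside $Z$. By \eqref{eq:addseeds}, the cost rises by at most
\[
s+L\big((2L+1)sm+(4L+2)s\big)\le3L^2sm.
\]
The markers of $F$ are separated and lie outside $\Nb_{2L}(U)$. So $\sigma$ rises by at least the number of positive markers in $F$. As $U$ is optimal, there are at most $12sm/L^3$ of them.

By Lemma~\ref{lem:test}, every other marker of $F$ lies in $\Nb_L(D)$ or has a failed test. By \eqref{eq:disturbed} and Lemma~\ref{lem:skeleton}, there are at most $k-1+sm/L^3$ such markers. Each marker has at most one child in its own segment, and its other children begin new segments. So the number of jumps in $F$ is at most
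\[
s+k-1+13sm/L^3<sm/(10L^2).
\]
This contradicts Lemma~\ref{lem:skeleton}.
\end{proof}

\subsection{The strategy}\label{sec:strategy}

Let $k_*$ be the least power of two with $k_*\ge\max\{1,W+\log N\}$. Order the nodes so that every initial segment has cut at most $W$. The strategy repeats \textbf{attempts}, each starting afresh. An attempt is a sequence of \textbf{epochs} of length $T$, and epoch $i$ has a parameter $k_i$.
\begin{itemize}
\item The first $\lceil N/k_*\rceil$ epochs sweep the graph. In epoch $i$, the set $V'$ consists of the first $\min\{ik_*,N\}$ nodes, and $k_i=k_*$.
\item In the remaining $\log_2k_*$ epochs, $V'=V$ and $k_i$ takes the values $k_*/2,k_*/4,\dots,1$.
\end{itemize}
Epoch $i$ has at most $k_i$ sources, and $k_{i+1}\ge k_i/2$.

{\bf Bursts}. An epoch consists of $2^L$ \textbf{slots} of length $h$. The \emph{level} of slot $n\in\{1,\dots,2^L\}$ is the largest $j$ such that $2^j$ divides $n$. Measuring time from the start of the epoch, we associate with this slot the interval
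\[
J=[t_0,t]=[(n-2^j)h,\ nh-\delta].
\]
At time $t$ the controller computes the estimate $U$ for $J$. If $|\Nb_\rho(U)|\le Mk_i$, it treats each node of $\Nb_\rho(U)$ at rate $M^2$ for the remaining time $\delta$ of the slot. There is no other treatment, so the budget used is at most $M^3k_*$. All the bursts inside $J$ have level less than $j$.

{\bf Prices}. A node of $V'$ is \textbf{touched} when it or one of its neighbors is treated. It is also touched at the start of any epoch in which it is new to $V'$ or is a source. At most $M^2k_i$ nodes are touched in epoch $i$.

At a slot boundary $t_0$ in epoch $i$, a node has \textbf{age} $0$ if it was last touched in epoch $i$ or $i-1$. It has age $a\ge1$ if it was last touched in epoch $i-a-1$. In that case, consider the increment of $Y_v$ over epochs $i-a,\dots,i-1$. If it is less than $aT/2$, we set $\price(v)=c_0+2a$. All other nodes have price $c_0$.

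\begin{lemma}\label{lem:prices}
Write $k=k_i$. With probability at least $1-e^{-2Lk}$, the inequalities \eqref{eq:prices} hold at every slot boundary $t_0$ of epoch $i$ at which $|S_{t_0}|\le M_1k$.
\end{lemma}

\begin{proof}
Call a node of age $a\ge1$ \emph{misleading} if the noise in the increment above is at least $aT/2$ in absolute value. By \eqref{eq:gauss}, this has probability at most $e^{-Ha}$ for a fixed node and age. During the epoch, ages change only by being reset to $0$.

Index a node of age $a$ by $a$ and by its rank among the nodes touched in epoch $i-a-1$. There are at most $2^{a+1}M^2k$ indices with a given $a$, and the node with a given index is known before its increment begins. Apply Lemma~\ref{lem:adapted}(i) to each set $\mathcal I$ of indices whose ages sum to at least $k$. The probability that the ages of the misleading nodes sum to at least $k$ is at most
\[
\sum_{\mathcal I}\prod_{\mathcal I}e^{-Ha}\le e^{-Hk/2}\prod_{a\ge1}\big(1+e^{-Ha/2}\big)^{2^{a+1}M^2k}\le e^{-2Lk}.
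\]
Assume from now on that they sum to at most $k-1$.

A node of price $c_0$ and positive age is either misleading, or was infected at some time since it was last touched. In the latter case it is still in $S_{t_0}$. Therefore
\[
\sum_ve^{-\price(v)}\le e^{-c_0}\Big(3M^2k+k+M_1k+\sum_{a\ge1}2^{a+1}M^2ke^{-2a}\Big)\le k.
\]

For the second inequality, take a component $C$ of $S_{t_0}$ in which every age is positive. It contains no source. Let $v\in C$ be the node whose current infection began first. Suppose that it began after the last epoch in which $v$ was touched. Then $v$ was not a source at that time, so it was infected by a neighbor in $V'$. That neighbor has not been treated since, or $v$ would have been touched. So it belongs to $C$ and has been infected for longer, a contradiction. Hence $v$ was infected throughout the epochs used to set its price, and either its price is $c_0$ or it is misleading. Summing over the components gives the bound $2(k-1)$.
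\end{proof}

\begin{lemma}\label{lem:epoch}
Write $k=k_i$. Except with probability $e^{-Lk}$, the following implication holds. If $|S_t|\le Kk$ at the start of epoch $i$, then at its end at most $K(k-1)/4$ nodes of $V'$ other than sources are infected.
\end{lemma}

\begin{proof}
Let $w(n)$ be the number of ones in the binary expansion of $n$. We show by induction that, outside the exceptional events listed below:
\begin{itemize}
\item after slot $n<2^L$ we have $|S_{nh}|\le K^{w(n)+1}k$;
\item in a slot of level $j$ we have $|\Nb_\rho(U)|\le e^{(j+1)mL^6}k$.
\end{itemize}
We use the bound $\p({\rm Poisson}(\lambda)\ge y)\le(e\lambda/y)^y$.

Consider slot $n$. Every slot so far has started with $|S_t|\le y$, where $y=K^{L+1}k$. Until $y$ further infections of non-source nodes of $V'$ occur, they arrive at rate at most $2\Delta y$. So a slot has fewer than $y$ of them, except with probability $(2e\Delta h)^y\le e^{-y}$. Hence the union of the sets $S_u$ over the epoch so far has size at most $2^{L+1}y\le M_1k$. By Lemma~\ref{lem:prices}, Proposition~\ref{prop:estimate} applies to the interval $J$ of slot $n$.

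By the induction hypothesis, $|D|\le k+2^Le^{jmL^6}k$. Part (a) gives
\[
|\Nb_\rho(U)|\le\Delta^{\rho+1}M_1^3(k+|D|)\le e^{(j+1)mL^6}k\le Mk.
\]
So the burst takes place. Except with probability $(eMe^{-M})^k$, all but at most $k-1$ of the treated nodes receive a tick. Except with probability $(2e\Delta M_1\delta)^k$, at most $k-1$ infections of non-source nodes of $V'$ occur during the burst. By part (b), the number of infected non-source nodes of $V'$ after the slot is at most
\begin{equation}\label{eq:after}
\sqrt K\,(|Z|+k-1)+2(k-1).
\end{equation}

If $n<2^L$, then $w(n-2^j)=w(n)-1$, so $|Z|\le|S_{t_0}|\le K^{w(n)}k$. Adding the sources to \eqref{eq:after} gives at most $K^{w(n)+1}k$, as required. If $n=2^L$, part (c) bounds \eqref{eq:after} by $(6\sqrt K+2)(k-1)\le K(k-1)/4$. The exceptional events have total probability at most $(8\cdot2^L+1)e^{-2Lk}\le e^{-Lk}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
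The first epoch starts with $|S_t|\le k_*$, whatever the state of the epidemic. Suppose that the implication in Lemma~\ref{lem:epoch} holds in every epoch. During the sweep, each later epoch starts with $|S_t|\le Kk_*/4+2k_*\le Kk_*$, where $2k_*$ accounts for the old sources and the new nodes. After the sweep, epoch $i+1$ starts with $|S_t|\le Kk_i/4\le Kk_{i+1}$. The last epoch has $V'=V$ and $k_i=1$, so it ends with no infected node.

An attempt therefore fails with probability at most $Ne^{-Lk_*}+\sum_{k\ge1}e^{-Lk}\le1/2$, from any initial state. The expected curing time is at most $2T(\lceil N/k_*\rceil+\log_2k_*)$. Finally, $k_*\le3(W+\log N)$, $L=O(\log\Delta_\kappa)$, $\log M^3=O(L^{25}\Gamma)$ and $T\le\Delta_\kappa^{O(1)}$. This gives the stated budget and time.
\end{proof}

\section{Proof of the lower bound}

The notation of the previous section is not used here. Let $\epsilon>0$ be a small absolute constant, let $c=\epsilon/4$, and take $d_0$ large in terms of $\epsilon$. Implied constants are absolute and do not depend on $\epsilon$. Let $H$ be the height of the tree, and let $m=d^a$ be the largest power of $d$ not exceeding $(\log N)/d$. Put
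\[
\ell=\lfloor\epsilon\Lambda\rfloor,\qquad B=e^{\ell/2},\qquad j=a+2\ell,\qquad x=\frac{e^\ell}{8d^{2\ell}}.
\]
Since $\Lambda\ge\log^2d$, we have $\ell\ge20\log d$, and so $e^{c\Lambda}\log N\le Bm$. A strategy need not spend its whole budget, so we may assume that $r=Bm$. Since $\log N\ge d$, we also have
\begin{equation}\label{eq:lowpar}
j<H,\qquad m\ell^2\le\epsilon^2\log N,\qquad \log(1/x)\le\ell^2,\qquad r/d^j=8e^{-\ell/2}x.
\end{equation}
The statements below hold for every strategy. They therefore also hold conditionally on any past history.

\subsection{A small outbreak stays hidden}

To \textbf{plant} an arrow on an edge in a window of time means to add one extra arrow there, at a uniform time in the window.

\begin{lemma}\label{lem:escape}
Suppose that all $m$ nodes at depth $a$ are infected at time $0$. With probability $e^{-O(m\ell^2)}$ or more, at least a fraction $x/8$ of the leaves are infected at a fixed time, which is at most $H^2+1$.
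\end{lemma}

\begin{proof}
From each node $i$ at depth $a$, draw an independent uniform downward path $\pi_i$ with $2\ell$ edges. Condition on the clock having no tick in $[0,\ell/B]$, an event of probability $e^{-m\ell}$. We compare three laws.
\begin{itemize}
\item Under $\Q$, arrows are planted on the first $\ell$ edges of every path, in consecutive windows of length $1/B$.
\item Under $\Q_i$, arrows are also planted on the last $\ell$ edges of $\pi_i$, in the following consecutive windows of length $2e/d$.
\item The law $\p_i$ is $\Q$ with nothing planted on $\pi_i$.
\end{itemize}
The last window ends at a time $t\le6\ell/d$. For $\epsilon$ small, $(d+1)t^2\le1/4$ and $\kappa t\le1/4$.

Let the \emph{view} consist of $Y$, the labelled clock and the private randomness, up to time $t$. It determines which nodes receive ticks. We claim that every event $\mathcal E$ determined by the view and the paths satisfies
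\begin{equation}\label{eq:hidden}
\Q_i(\mathcal E)^2\le e^{2\ell+1}\min\{\p_i(\mathcal E),\Q(\mathcal E)\}.
\end{equation}

To prove this, call either $\p_i$ or $\Q$ the reference law. We construct $\Q_i$ from two independent families of arrows, blue and red. The \emph{blue epidemic} uses the blue arrows, the arrows planted under the reference law, and the ticks. In the full epidemic, nodes of the blue epidemic transmit along blue arrows, other infected nodes transmit along red arrows, and all planted arrows are used. Each infected node still transmits at rate $1$, so this construction has law $\Q_i$. Let $X_u$ be the set of nodes infected at time $u$ in the full epidemic but not in the blue one. The arrows planted under the reference law leave from blue nodes, because there are no early ticks. Hence every node of $X_u$ can be reached from $\pi_i$ by red arrows.

Condition on everything except the red arrows $\omega$ and the Brownian motions. Both epidemics are then nonanticipating functions of $Y$ and $\omega$. By Girsanov's theorem, the law of $Y$ given $\omega$ has density
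\[
\mathcal L_\omega=\exp\Big(\sqrt{2\kappa}\sum_v\int_0^t\mathbf 1\{v\in X_u\}\,d\beta_v(u)-\kappa\int_0^t|X_u|\,du\Big)
\]
with respect to the reference law, under which the $\beta_v$ are independent Brownian motions. For an independent copy $\omega'$, the product $\mathcal L_\omega\mathcal L_{\omega'}$ is an exponential martingale of mean one times $\exp(2\kappa\int_0^t|X_u\cap X'_u|\,du)$.

Since the graph is a tree, $X_u\cap X'_u\subseteq\mathcal C$. Here $\mathcal C$ is the set of nodes reachable from $\pi_i$ along outward edges that carry an arrow in both $\omega$ and $\omega'$ before time $t$. This set does not depend on $Y$. Thus the second moment of the density, averaged over $\omega$, is at most $\E e^{2\kappa t|\mathcal C|}\le\E e^{|\mathcal C|/2}$.

The size of $\mathcal C$ is dominated by that of $2\ell+1$ independent Galton--Watson trees with offspring law ${\rm Binomial}(d+1,t^2)$. Each such tree $\mathcal T$ has $\E e^{|\mathcal T|/2}\le e$. This follows by induction on the depth, because $e^{1/2}(1+t^2(e-1))^{d+1}\le e$. The Cauchy--Schwarz inequality now gives \eqref{eq:hidden}.

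Let $\mathcal E_i$ be the event that the subtree of $i$ receives more than $e^{4\ell}$ ticks by time $t$. The subtrees are disjoint, so $\sum_i\Q(\mathcal E_i)\le rte^{-4\ell}\le me^{-3\ell}$. At least $m/2$ indices therefore have $\Q(\mathcal E_i)\le2e^{-3\ell}$. Fix one of them.

Let $\mathcal E'_i$ be the event that $\mathcal E_i$ does not occur, but a node of $\pi_i$ at depth at least $a+\ell$ receives a tick by time $t$. Under $\p_i$ the path $\pi_i$ is independent of the view, so $\p_i(\mathcal E'_i)\le e^{4\ell}d^{-\ell}$. By \eqref{eq:hidden}, $\Q_i(\mathcal E_i\cup\mathcal E'_i)\le1/2$. Outside these two events, the end of $\pi_i$ is infected at time $t$. Lemma~\ref{lem:plant} in the appendix gives
\[
\Q(\text{the end of $\pi_i$ is infected at time }t)\ge\tfrac14(e/d)^\ell.
\]
Under $\Q$, the second half of $\pi_i$ is independent of the epidemic, and it has $d^\ell$ possible ends. So the expected number of infected nodes at depth $j$ below $i$ is at least $e^\ell/4$. Summing over the $m/2$ indices, the expected infected fraction at depth $j$ is at least $x$.

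By Lemma~\ref{lem:spread} and \eqref{eq:lowpar}, after a further time at most $H^2$ the expected infected fraction of the leaves is at least $x/4$. So this fraction is at least $x/8$ with $\Q$-probability at least $x/8$. We remove the planting by Lemma~\ref{lem:plant}, and then the conditioning. The probability under the original law is at least $e^{-m\ell}(x/8)^2(2B)^{-m\ell}=e^{-O(m\ell^2)}$.
\end{proof}

\subsection{Reinfection keeps happening}

\begin{lemma}\label{lem:trial}
There is a deterministic time $\Theta\in[1,3\log^2N]$ with the following property. If at least a fraction $x/32$ of the leaves are infected at time $0$, then with probability at least $N^{-1/10}$, at least a fraction $x/8$ of them are infected at time $\Theta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:spread} and \eqref{eq:lowpar}, at a fixed time at most $H^2$, the expected infected fraction at depth $j$ is at least $x/128$. So some node at that depth is infected with probability at least $x/128$.

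We next ask for arrows on the $j$ edges from this node up to the root, in consecutive windows of length $1/r$. Then, for $i=1,\dots,a$ in turn, we ask for arrows on all $d^i$ edges down to depth $i$, in a window of length $d^i/r$. These windows have total length at most $(j+2m)/r\le1$, and we ask that they contain no tick. All this has probability at least
\[
e^{-j-2m}\,(2r)^{-j}\prod_{i=1}^a\Big(\frac{d^i}{2r}\Big)^{d^i}=e^{-O(m\ell^2)}.
\]
Here we used $j\log(2r)\le(\log m+2\ell)(\log(2m)+\ell)$ and $\sum_id^i\log(2r/d^i)=O(m\ell)$.

Now every node at depth $a$ is infected, and we apply Lemma~\ref{lem:escape}. The overall probability is $e^{-O(m\ell^2)}$ or more. By \eqref{eq:lowpar}, this is at least $N^{-1/10}$ when $\epsilon$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Call a multiple of $\Theta$ \emph{high} if at least a fraction $x/8$ of the leaves are infected at that time. Time $0$ is high. Starting from a high time, consider the next $\lceil N^{3/4}\rceil$ periods of length $\Theta$.

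By \eqref{eq:lowpar}, $x\ge N^{-1/10}$ and $r\le N^{1/100}$. Except with probability $\exp(-N^{0.85})$, these periods contain at most $N^{0.85}$ ticks. There are at least $N/2$ leaves, so in that case their infected fraction stays above $x/32$. While it does, each period ends at a high time with conditional probability at least $N^{-1/10}$, by Lemma~\ref{lem:trial}.

So a high time is followed by another one, except with conditional probability at most $2\exp(-N^{0.65})$. High times are at least one unit apart, and they all precede the curing time. The expected curing time is therefore at least $\frac12\exp(N^{0.65})-1\ge e^{\sqrt N}$.
\end{proof}

\section{Conclusion}

At any fixed information rate, a budget proportional to $W+\log N$ cures every graph of bounded degree, and the worst-case factor of proportionality is $\exp(\Delta^{1/2+o(1)})$. The size of the network plays no part in this factor. What matters is how much an outbreak can grow before it becomes statistically visible.

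Several questions remain. Our bounds differ by a power of $\log\Delta$ in the exponent, and we have not optimized the dependence on $\kappa$ as $\kappa\to0$. The lower bound uses trees, for which $W=O(\Delta\log N)$, and a smaller factor may be enough when $W$ is much larger. Finally, our estimate maximizes a score over all sets of nodes, and we do not know whether an efficient strategy achieves the same budget.

\appendix
\section{Complementary results}

\subsection{Events at adaptively chosen places}

A \emph{pattern} is a finite list of pairs (directed edge, time), possibly with extra discrete data. It is \emph{present} if each pair is an arrow. The \emph{intensity} of a weighted family of patterns is the integral of the weight, with Lebesgue measure on the times and counting measure on the rest. The multivariate Mecke formula \cite[Chapter~4]{LP17} states that, for the arrow configuration $\omega$ and any measurable $f\ge0$,
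\[
\E\sum_{y_1,\dots,y_n\in\omega\text{ distinct}}f(y_1,\dots,y_n,\omega)=\int\E f\big(y_1,\dots,y_n,\omega\cup\{y_1,\dots,y_n\}\big)\,dy_1\cdots dy_n.
\]
In particular, the intensity is the expected weight of the present patterns whose arrows are distinct.

\begin{lemma}\label{lem:adapted}
Let $\theta_1\le\dots\le\theta_n$ be stopping times. When $\theta_i$ is finite, let $x_i$ be a label from a countable set, determined by the history up to $\theta_i$.
\begin{enumerate}
\item[(i)] Suppose that each possible value of $x_i$ comes with a deterministic box and an event, of probability at most $p_i$, determined by the randomness in that box. The probability that the $n$ boxes are disjoint, that the $i$-th starts no earlier than $\theta_i$ for each $i$, and that all $n$ events occur, is at most $\prod_ip_i$.
\item[(ii)] Suppose that each possible value of $x_i$ comes with a weighted family of patterns of intensity at most $\Phi_i$. Consider the $n$-tuples of present patterns in which the $i$-th belongs to the family of $x_i$ and lies after $\theta_i$, and no arrow is used twice. Weight each tuple by the product of its weights. Their expected total weight is at most $\prod_i\Phi_i$.
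\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix values of the labels for which the boxes are disjoint. Consider the event that the labels take these values, that each box starts no earlier than its stopping time, and that the first $n-1$ events occur. It does not depend on the randomness in the last box. So the last event contributes a factor of at most $p_n$. Sum over the last label and use induction.

(ii) By the Mecke formula, we may integrate over the $n$ patterns after adding their arrows to the configuration. If the last pattern lies after $\theta_n$, then removing it changes none of the times $\theta_i$ and labels $x_i$. So we may evaluate these without it. Integrating over the last pattern then gives a factor of at most $\Phi_n$, and we use induction.
\end{proof}

\subsection{Planting arrows}

\begin{lemma}\label{lem:plant}
Let $\p$ be a law under which the arrows on certain distinct directed edges are independent Poisson processes of rate $1$, independent of the other random inputs. Obtain $\Q$ by planting one arrow on each of these edges, in windows of lengths $w_i\le1$. Then every event $\mathcal E$ satisfies $\p(\mathcal E)\ge\Q(\mathcal E)^2\prod_i(w_i/2)$.
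\end{lemma}

\begin{proof}
The density of $\Q$ with respect to $\p$ is $\prod_i(n_i/w_i)$, where $n_i$ is the number of arrows in the $i$-th window. Its second moment is $\prod_i(1+1/w_i)\le\prod_i(2/w_i)$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Spreading between levels of a tree}

\begin{lemma}\label{lem:spread}
Consider any strategy with budget $r$ on the complete $d$-ary tree of height $H$, where $d\ge2$. Let $j<H$, and suppose that the expected infected fraction at one of the two depths $j$ and $H$ is $y$. After a deterministic time in $[1,H^2]$, the expected infected fraction at the other is at least $y/2-8r/d^j$.
\end{lemma}

\begin{proof}
Let $y_i(u)$ be the expected infected fraction at depth $i$ and time $u$. Curing alone gives $y_i(u)\ge y_i(0)-ru/d^i$. Let $i'=i\pm1$. In a uniform edge between these two depths, each endpoint is uniform at its own depth. So with probability at least $y_i-y_{i'}$, the endpoint at depth $i$ is infected and the other is not. There are at least $d^{i'}$ such edges, and hence
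\[
\frac{d}{du}\,y_{i'}\ge y_i-y_{i'}-r/d^{i'}.
\]
Integrating,
\[
y_{i'}(u)\ge(1-e^{-u})\,y_i(0)-2ru/d^{\min\{i,i'\}}.
\]
Go from one of the two depths to the other, spending time $n$ on the step between depths $j+n-1$ and $j+n$. The claim follows from $\prod_{n\ge1}(1-e^{-n})>1/2$ and $\sum_{n\ge1}nd^{1-n}\le4$.
\end{proof}

\end{document}
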